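# A Logarithmic Law for the Range of Skill in Zero-Sum Games with Public Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

The range of skill $R$ of a symmetric zero-sum game is the length of the longest list of strategies in which each beats all of its predecessors by more than $\epsilon$. It is known that $R$ generalized best responses suffice to find an $\epsilon$-equilibrium, but $R$ is enormous even in small games. We show that in games with public randomization the true cost is $\log R$. In our model the game is known and has payoffs in $[-1,1]$, an unknown restricted game is accessed through an approximate generalized best response oracle, and only oracle calls are counted. With an oracle of accuracy $\eta$, $O(1+\eta^{-1}\log R)$ calls find an $(\epsilon+3\eta)$-equilibrium, while in the worst case $\Omega(\log R/\log(3/\eta))$ calls are needed to find an $\epsilon$-equilibrium. Public randomization cannot be dropped. Without it, the deterministic cost is not bounded by any polynomial in $\log R$, even if a constant factor of accuracy is given up. We also find, up to a constant factor, the largest value of $\log R$ for game trees with public randomization and a fixed number of moves. It does not grow with the number of chance outcomes.

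## Introduction

How many games does a Go club need in order to find the level of a stranger? If the club has a thousand distinguishable levels, nobody would make her climb them one at a time. She would play someone in the middle, and about ten matches would place her. Algorithms that generate strategies one after another, each beating the earlier ones, do climb one level at a time. It is natural to ask whether they have to.

Zinkevich, Bowling, and Burch (2007) proposed the number of levels, which they called the *range of skill*, as a measure of how hard a game is to solve. They proved that it bounds the number of iterations of an algorithm based on *generalized best responses*. Hansen, Miltersen, and Sørensen (2008) then showed that the measure exceeds 100,000 for Tic-Tac-Toe, and can be almost exponential in the size of a game tree. More recently, Assos and colleagues (Assos *et al.* 2023) bounded the iterations of a double oracle method by the length of similar ordered patterns of mixed strategies. These bounds pay for every level, and they do not say whether the range of skill determines the cost of solving a game.

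Bisection is not straightforward here, because strategies are not totally ordered. A game contains many unrelated lists and many cycles, and it has no middle strategy. In this paper we show that bisection nevertheless works, provided that the players can observe a common random signal before play. In every such game, at fixed oracle accuracy and up to a small additive change in $\epsilon$, the number of generalized best responses needed to solve its restricted games is proportional to the *logarithm* of the range of skill (Theorems 1 and 2).

We then show that two features of this result are necessary. Our algorithm faces opponents that it did not generate, and algorithms that never do so need a power of the range of skill (Theorem 3). Also, without the signal the logarithmic bound fails by a superpolynomial margin (Theorem 5). Along the way we bound the range of skill of shallow game trees, such as poker, independently of the deck (Theorem 4). Finally, we show that a standard regularized method attains the logarithm with absolute constants, at a constant-factor loss in accuracy (Theorem 6).

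These results count oracle calls, in the way that mistake bounds in online learning count mistakes. They do not bound the time needed to prepare or answer a call.

## Foundations

A **symmetric game** $G=(S,u)$ consists of a set $S$, possibly infinite, and a function $u:S\times S\to[-1,1]$ with $u(s,s')=-u(s',s)$. A **strategy** is a finitely supported distribution on $S$, and $u$ is extended bilinearly. We write $\mathrm{conv}$ for the convex hull. Throughout, $0<\epsilon<1$ and $0<\tau\le1$.

**Definition 1** (Zinkevich, Bowling, & Burch 2007) *Strategies $\sigma_1,\dots,\sigma_N$ form an **$\epsilon$-ranked list** if $u(\sigma_i,\sigma_j)>\epsilon$ whenever $i>j$. The **range of skill** $ROS_\epsilon(G)$ is the supremum of the lengths of such lists.*

A **restricted game** is the convex hull $C$ of a finite nonempty set of strategies, to which both players are confined. An abstraction of poker is an example. We allow the generators of $C$ to be mixed, and our lower bounds use this. An **$\epsilon$-equilibrium** of $C$ is an $x\in C$ with $u(c,x)\le\epsilon$ for all $c\in C$.

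**Definition 2** *A **$\tau$-oracle** for $C$ takes any nonempty set $\Sigma$ of strategies of $G$, and returns $x\in C$ and $y\in\mathrm{conv}\,\Sigma$ such that*

$$\max_{c\in C}u(c,y)\le\inf_{p\in\Sigma}u(x,p)+\tau. \tag{1}$$

In the language of Zinkevich and colleagues, $x$ is an approximate generalized best response to $\Sigma$, and $y$ is an approximately safest mixture of $\Sigma$. An algorithm knows $G$ but learns about $C$ only from the oracle. It must return an approximate equilibrium of $C$, for every $C$ and whichever legal answers it receives.

Write $v(C,\Sigma)=\max_{x\in C}\inf_{p\in\Sigma}u(x,p)$. The next lemma shows that legal answers exist (take $D=C$), and that one answer can serve for many restricted games.

**Lemma 1** *Let $C\subseteq D$ be restricted games with $v(D,\Sigma)<v(C,\Sigma)+\tau$. There is a pair $(x,y)$ with $x\in C$ that is a legal answer to $\Sigma$ for every restricted game $C'$ with $x\in C'\subseteq D$.*

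**Proof:** Let $x$ attain $v(C,\Sigma)$. Since $D$ has finitely many generators, the minimax theorem gives $\inf_{y\in\mathrm{conv}\,\Sigma}\max_{c\in D}u(c,y)=v(D,\Sigma)$. Choose $y$ for which this maximum is at most $v(C,\Sigma)+\tau$. ■

**Definition 3** *A game has **public randomization** if the following holds. For every finite set $Z$ of strategies, and every random list $(X_1,\dots,X_m)$ of strategies taking finitely many values, there are strategies $\sigma_1,\dots,\sigma_m$ such that, for all $i,j$ and all $z\in Z$,*

$$u(\sigma_i,\sigma_j)=\mathbf E\,u(X_i,X_j),\qquad u(\sigma_i,z)=\mathbf E\,u(X_i,z).$$

Any game $G$ acquires this property when the usual public randomization device is added. In the resulting game $G^+$, both players first see an infinite sequence of independent uniform numbers. A pure strategy is a measurable map from finitely many of these numbers to a finite subset of $S$. To satisfy Definition 3, take a number that none of the strategies involved reads, use it to draw the list, and let $\sigma_i$ play $X_i$.

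Every restricted game of $G$ is a restricted game of $G^+$. Moreover, against strategies of $G$, an opponent from $G^+$ acts like its average, which is a strategy of $G$. Our upper bounds therefore apply to an arbitrary game $G$, with $ROS_\epsilon(G^+)$ in place of $ROS_\epsilon(G)$.

## The Algorithm

The Double Oracle Algorithm (McMahan, Gordon, & Blum 2003) keeps a growing set of strategies, and repeatedly adds a best response to an equilibrium of that set. The Range-Of-Skill Algorithm (Zinkevich, Bowling, & Burch 2007) instead adds a generalized best response to the whole set. In both, the set is a *floor* that rises toward the equilibrium.

We also keep a *ceiling*, made of strategies known to beat everything in $C$. Opponents from outside an abstraction were used, for a different purpose, by Johanson and colleagues (Johanson *et al.* 2012). As in Littlestone's (1988) optimal learner, we choose each query so that either outcome shrinks a combinatorial dimension.

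**Algorithm 1: (Skill Bisection)** The parameters are $\epsilon$, $\tau$, and $\eta\in(0,1)$. For a floor $F$ and a ceiling $U$, the **window** is

$$W=\{\sigma:\ u(\sigma,f)>\epsilon+\eta+\tau\ \ \forall f\in F,\quad u(g,\sigma)>\epsilon+\eta\ \ \forall g\in U\}.$$

1. Initialize $F=U=\emptyset$.
2. Repeat while $W$ is nonempty.
   - (a) Let $N$ be the length of the longest $\epsilon$-ranked list in $W$, and let $n=\lceil N/(1+\eta)\rceil$.
   - (b) Let $\Sigma$ be the set of averages $\frac1n\sum_{l=1}^n\sigma_l$ of all $\epsilon$-ranked lists of length $n$ in $W$.
   - (c) Call the oracle on $\Sigma$, obtaining $(x,y)$.
   - (d) If $\sup_{p\in\Sigma}u(p,x)\le\epsilon+\eta+\tau$, add $x$ to $F$. Otherwise add $y$ to $U$.
3. Call the oracle on $F$, obtaining $(x,y)$, and return $y$.

**Theorem 1** *Let $G$ have public randomization, and let $R=ROS_\epsilon(G)$ be finite. For every restricted game $C$, Skill Bisection returns an $(\epsilon+\eta+2\tau)$-equilibrium of $C$ after at most $2+\ln R/\ln(1+\eta)$ calls to a $\tau$-oracle.*

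**Proof:** Consider one pass of the loop. Let $W'\subseteq W$ be the new window, and let $N'$ be the length of its longest $\epsilon$-ranked list, with $N'=0$ if $W'$ is empty. We claim that $N'<N/(1+\eta)$.

Suppose that $x$ joins the floor. If $W'$ contained an $\epsilon$-ranked list of length $n$, its average would belong to $\Sigma$ and would beat $x$ by more than $\epsilon+\eta+\tau$. Step (d) excludes this. Hence $N'\le n-1<N/(1+\eta)$.

Suppose instead that $y$ joins the ceiling. Let $z_1,\dots,z_{N'}$ be an $\epsilon$-ranked list in $W'$. We will extend it inside $W$. Write

$$y=\sum_a\lambda_a\,\frac1n\sum_{l=1}^n y^a_l,$$

where $\lambda$ is a finitely supported distribution and each $(y^a_1,\dots,y^a_n)$ is an $\epsilon$-ranked list in $W$. Put $m=\lfloor\eta n\rfloor+1\le n$. Draw $a$ from $\lambda$, draw $J$ uniformly from $\{0,\dots,n-m\}$, and set $X_i=y^a_{J+i}$ for $i=1,\dots,m$.

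Apply Definition 3, with $Z$ consisting of the old floor, the old ceiling, and the $z_j$. Every value of $(X_1,\dots,X_m)$ is an $\epsilon$-ranked list in $W$, and the inequalities that say so survive averaging. Thus $\sigma_1,\dots,\sigma_m$ is also an $\epsilon$-ranked list in $W$.

The index $J+i$ is uniform on $n-m+1$ of the $n$ positions, and payoffs are at most 1. Since $z_j$ lies under the new ceiling,

$$\epsilon+\eta<u(y,z_j)\le\frac{n-m+1}{n}\,u(\sigma_i,z_j)+\frac{m-1}{n}. \tag{2}$$

As $(m-1)/n\le\eta$, this forces $u(\sigma_i,z_j)>\epsilon$. Therefore $z_1,\dots,z_{N'},\sigma_1,\dots,\sigma_m$ is an $\epsilon$-ranked list in $W$, and

$$N'\le N-m<N-\eta n\le N/(1+\eta).$$

This proves the claim. Initially $N=R$, and the loop continues only while $N\ge1$. So there are at most $1+\ln R/\ln(1+\eta)$ passes.

It remains to check the output. When $y$ joins the ceiling, (1) gives $u(y,c)\ge\sup_{p\in\Sigma}u(p,x)-\tau>\epsilon+\eta$ for all $c\in C$. Thus every member of $C$ satisfies all the ceiling constraints. At the end $W$ is empty, so every member of $C$ violates a floor constraint. In particular $F$ is nonempty, and the $x$ of step 3 has $\min_{f\in F}u(x,f)\le\epsilon+\eta+\tau$. By (1), the returned $y$ has $\max_{c\in C}u(c,y)\le\epsilon+\eta+2\tau$. Finally, $y\in\mathrm{conv}\,F\subseteq C$. ■

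## Lower Bounds

The logarithm cannot be improved in any game, with or without public randomization.

**Theorem 2** *Let $G$ have an $\epsilon$-ranked list of length $R$. Suppose that a possibly randomized algorithm makes at most $Q$ calls to a $\tau$-oracle, and finds an $\epsilon$-equilibrium of every restricted game with probability at least $1/2$. Then $Q\ge\ln(R/2)/\ln(3/\tau)$.*

**Proof:** Let $C_j$ be the convex hull of the first $j$ members of the list. Each strategy in $C_j$ loses by more than $\epsilon$ to all later members. Hence a given output is correct for at most one $C_j$.

For a query $\Sigma$, group the indices $j$ by the value of $\lfloor(1+v(C_j,\Sigma))/\tau\rfloor$. There are at most $3/\tau$ groups. Applying Lemma 1 to the smallest and largest index of a group gives one answer that is legal for the whole group. Let the oracle always give that answer.

For each outcome of its random choices, the algorithm now has at most $(3/\tau)^Q$ possible outputs. When $j$ is uniform, it succeeds with probability at most $(3/\tau)^Q/R$. ■

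Taking $\tau=\eta$ in Theorems 1 and 2 gives the bounds in the abstract.

The earlier methods cannot reach this bound. Call an algorithm **closed** if it is handed an arbitrary starting strategy in $C$, and all of its opponents, as well as its output, are mixtures of that strategy and earlier responses $x$. Fictitious play, the Double Oracle Algorithm, and the Range-Of-Skill Algorithm are all closed.

**Theorem 3** *Let $G$ have public randomization, and let $R=ROS_\epsilon(G)$ be finite and at least $(16/\tau)^3$. In the worst case, every closed algorithm needs at least $\lfloor R^{\tau/16}\rfloor-1$ calls to a $\tau$-oracle to find an $\epsilon$-equilibrium.*

**Proof:** We first build a list whose margins are nearly equal. Let $\sigma_1,\dots,\sigma_R$ be $\epsilon$-ranked, and let $M=\lfloor R^{\tau/16}\rfloor$. Independently draw $\theta$ uniformly from $(0,R/2]$, and $\lambda\in[1,\sqrt R]$ with $\ln\lambda$ uniform. For $i=1,\dots,M$, put $X_i=\sigma_{\lceil\theta+i\lambda\rceil}$. These indices are strictly increasing and at most $R$. Definition 3 therefore gives an $\epsilon$-ranked list $\rho_1,\dots,\rho_M$.

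For $i>j$, the payoff $u(X_i,X_j)$ is a fixed function of the pair $(\theta+j\lambda,(i-j)\lambda)$. The total variation distance between this pair and $(\theta,\lambda)$ is at most

$$\frac{2M}{\sqrt R}+\frac{2\ln M}{\ln R}<\frac\tau4.$$

So any two of the margins $u(\rho_i,\rho_j)$ with $i>j$ differ by less than $\tau$.

Let $C_t=\mathrm{conv}\{\rho_1,\dots,\rho_t\}$. Take $C=C_M$ and start the algorithm at $\rho_1$. If $\Sigma\subseteq C_t$ with $t<M$, then moving all weight on later members to $\rho_{t+1}$ shows that $v(C_M,\Sigma)<v(C_{t+1},\Sigma)+\tau$. By Lemma 1 the oracle may respond inside $C_{t+1}$. After $Q$ calls the output lies in $C_{Q+1}$. If $Q+1<M$, it loses to $\rho_M$ by more than $\epsilon$. ■

## Poker and the Range of Skill

We now ask how large the logarithm can be. A **$(k,b)$-tree** is a finite two-player zero-sum extensive-form game with payoffs in $[-1,1]$, at most $k$ player moves on any path, and at most $b$ actions at each move. Chance nodes and information sets are unrestricted. In limit poker, $b=3$ and $k$ is fixed by the betting rules. We make the tree into a symmetric game $G$ by letting a strategy specify play in both seats, and averaging the two seatings.

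**Theorem 4** *Let $k\ge2$ and $b\ge3$.*

*(a) There is an absolute constant $A$ such that every $(k,b)$-tree has $\ln ROS_\epsilon(G^+)\le(A\ln b)^{k-1}/\epsilon$.*

*(b) For each $k$ there is $c_k>0$ such that, for all large $b$, some $(k,b)$-tree has $\ln ROS_\epsilon(G^+)\ge c_k(\ln b)^{k-1}/\epsilon$ for all $\epsilon\le1/4$.*

A ranked list in a tree is a protocol for deciding which of two numbers is larger (compare Hansen, Miltersen, & Sørensen 2008). For constant $\epsilon$, the exponent $k-1$ reflects known bounds for that problem (Miltersen *et al.* 1998; Sen & Venkatesh 2008). To obtain the dependence on $\epsilon$, we test the list against the weights $1/(i-j)$, an idea that goes back to Kwapień and Pełczyński (1970).

We use one external result. For a nonzero finite-dimensional normed space $E$, let $h_p(E)$ be the norm on $L^p(\mathbf R;E)$ of the Hilbert transform $Hf(s)=\frac1\pi\,\mathrm{p.v.}\!\int f(t)/(s-t)\,dt$. Then $h_2(\mathbf R)=1$, and $h_p(E)\ge1$ always. The vector-valued Calderón–Zygmund theorem (Benedek, Calderón, & Panzone 1962; Grafakos 2014, Theorem 5.6.1) gives an absolute constant $A_0$ such that

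$$h_p(E)\le A_0\max\{p,\ p/(p-1)\}\,h_r(E)\qquad\text{for all }1<p,r<\infty. \tag{3}$$

**Proof of Theorem 4:** (a) Let $q=1+\ln b$ and $p=q/(q-1)$. To each node we attach a space $E$, a vector $x\in E$ for each pure strategy of the first player, and a vector $y\in E^*$ for each pure strategy of the second. The pairing $\langle x,y\rangle$ will be the expected payoff from that node. Subscripts $a$ refer to children.

- At a leaf, $E=\mathbf R$, $x$ is the payoff, and $y=1$.
- At a player node with no player moves after it, $E=\mathbf R$. The mover's vector is the expected payoff of the chosen action, and the other vector is 1.
- At a chance node with probabilities $\pi_a$, $E$ is the $\ell_2$-sum of the $E_a$, with $x=(\sqrt{\pi_a}\,x_a)_a$ and $y=(\sqrt{\pi_a}\,y_a)_a$.
- At any other node of the first player, $E$ is the $\ell_p$-sum of the $E_a$. The vector $x$ equals $x_a$ at the chosen action and zero elsewhere, and $y=(y_a)_a$.
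- At any other node of the second player, $E$ is the $\ell_q$-sum, and the roles of $x$ and $y$ are exchanged.

Each player node increases norms by a factor of at most $b^{1/q}\le e$, and chance nodes do not increase them. So at the root $\|x\|,\|y\|\le e^k$. The same holds for mixed strategies, by averaging.

By Fubini's theorem, $h_r$ of an $\ell_r$-sum is the largest $h_r$ of a summand. Thus chance nodes do not increase $h_2$. At an $\ell_p$-sum or an $\ell_q$-sum, two applications of (3) give $h_2(E)\le2A_0^2q\max_ah_2(E_a)$. At the root, therefore, $h_2(E)\le(2A_0^2q)^{k-1}$.

Take an $\epsilon$-ranked list of length $N$ in $G^+$, and fix the signal. Member $i$ then gives vectors $x_i$ and $y_i$. Let $f=x_i$ and $g=y_i$ on $(i-1,i]$, with both zero outside $(0,N]$. For $d\ge1$ put $w_d=\int_0^1\!\int_0^1(d+s-t)^{-1}ds\,dt$, which is at least $1/d$ by convexity. The kernel of $H$ is odd, so

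$$\sum_{i>j}w_{i-j}\big(\langle x_i,y_j\rangle-\langle x_j,y_i\rangle\big)=-\pi\int\langle Hf,g\rangle\le\pi\,h_2(E)\,e^{2k}N.$$

Averaged over the signal, the left side is at least $2\epsilon\sum_{d<N}(N-d)/d\ge2\epsilon N(\ln N-1)$. This proves (a).

(b) Let the players alternately announce $k-1$ public messages, each one of $b$ symbols. The receiver of the last message then names the payoff, $+1$ or $-1$.

Each player holds a number with $m^{k-1}$ bits, and they run the standard search for the first differing bit. The sender cuts the current range of positions into $m$ equal pieces. It sends a public random hash of each piece, using $\lceil\log_2 4k\rceil$ bits per hash. The receiver selects the first piece whose hash differs from its own, and names that piece in its next message. For distinct numbers, the last receiver finds the first differing bit with probability greater than $3/4$. It awards the payoff to the larger number. The messages fit with $m=\Omega(\ln b/\ln k)$. We obtain a $\frac12$-ranked list $\rho_0,\dots,\rho_{8B-1}$, where $8B=2^{m^{k-1}}$.

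Now let $s=\lfloor1/(4\epsilon)\rfloor$, and consider numbers with $s$ digits in base $B$. The signal picks a uniform digit position. It also picks, for every possible string of preceding digits, an independent uniform shift modulo $8B$. A player adds the shift for its preceding digits to its digit at that position, and plays the corresponding $\rho$.

Compare two distinct numbers. If the position precedes their first difference, they play the same strategy. If it follows the first difference, their strategies are independent and identically distributed. Both cases contribute zero. At the first difference, the shift preserves their order with probability at least $7/8$, so the larger number gains more than $\frac78\cdot\frac12-\frac18>\frac14$. We thus have an $\epsilon$-ranked list of length $B^s$. ■

By Theorem 1, any abstraction of a $(k,b)$-tree can be solved to accuracy $4\epsilon$ with $O((A\ln b)^{k-1}/\epsilon^2)$ calls to an $\epsilon$-oracle, however large the deck.

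## Games Without Public Randomization

A signal that affects no payoff might seem to be a convenience of the proof. It is not.

**Theorem 5** *For every $\tau$ and every power of two $L\ge2$, there is a finite symmetric game $G$ with these two properties.*

*(a) No deterministic algorithm finds a $0.99$-equilibrium of every restricted game with $L$ calls to a $\tau$-oracle.*

*(b) For every $\epsilon\in(0,1)$, $\ln ROS_\epsilon(G)=O(\epsilon^{-8}\ln^4(L/\tau))$.*

For fixed $\epsilon$ and $\tau$, the number of calls is thus at least $\exp(\Omega(\ln^{1/4}ROS_\epsilon(G)))$.

The game is as follows. Let $m=\lfloor2/\tau\rfloor+2$ and $r=100L^2+1$. A letter is a pair consisting of a *digit* in $\{1,\dots,m\}$ and a *color* in $\{1,\dots,r\}$. Letters are ordered by digit and then by color. A pure strategy is a word of $L$ letters. A *block* is a set of positions of the form $\{(a-1)2^j+1,\dots,a2^j\}$ with $j\ge0$.

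Two words whose first difference is at position $t$ **clash** if they have the same color at the last position of some block containing $t$. Equal words and clashing words tie. Otherwise the lexicographically larger word wins 1.

**Proof of (a):** We may assume that exactly $L$ calls are made. After $t$ calls, the adversary has given responses $x_1,\dots,x_t$. It holds a prefix of length $t$, and has banned at most $100Lt$ colors at each later position. A word is *live* if it begins with the prefix and avoids the banned colors. The invariant is that every live word beats each of $x_1,\dots,x_t$ by more than $0.99$.

Given the next query $\Sigma$, let $D_j$ be the convex hull of $x_1,\dots,x_t$ and the live words whose digit at position $t+1$ is at most $j$. The values $v(D_j,\Sigma)$ are nondecreasing and lie in $[-1,1]$. So some $j<m$ has $v(D_{j+1},\Sigma)<v(D_j,\Sigma)+\tau$. Answer as in Lemma 1, with $x_{t+1}\in D_j$.

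Write $x_{t+1}$ as a mixture of earlier responses and a distribution $\mu$ on live words whose next digit is at most $j$. At each position after $t$, ban the colors that have probability at least $1/(100L)$ under $\mu$. Extend the prefix by digit $j+1$ and an unbanned color. Each word that is still live exceeds every word in the support of $\mu$, and clashes with a sample from $\mu$ with probability less than $1/100$. The invariant is preserved.

At the end, let $C=\mathrm{conv}\{x_1,\dots,x_L\}$, and let $C'$ be the convex hull of $C$ and the remaining live word. Both contain every response, and both lie in the set $D_{j+1}$ of every call. All the answers were therefore legal for both. An output that is correct for $C$ lies in $C$, and so it is not a $0.99$-equilibrium of $C'$. ■

**Proof of (b):** We divide the strategies into few types. We then show that a match between strategies of the same type can be simulated in a tree with three moves.

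Let $\beta=\epsilon/20$ and fix a strategy $\sigma$. The *mass* of a prefix is the probability that a word drawn from $\sigma$ begins with it. A prefix is *heavy* if its mass is at least $\beta$, and *light* otherwise. Let $w_1,w_2,\dots$ be the maximal heavy prefixes, in lexicographic order. There are at most $1/\beta$ of them. Mark the following positions:

- the first difference of each pair $w_i,w_j$;
- for each $i$ and each integer $1\le l\le\beta^{-2}$, the length of the longest prefix of $w_i$ with mass at least $l\beta^2$, if this length is positive.

There are at most $2\beta^{-3}$ marks. The second rule ensures the following.

$(*)$ If $1\le t\le|w_i|$, then the first mark $s\ge t$ exists and is at most $|w_i|$. The prefixes of $w_i$ of lengths $t$ and $s$ differ in mass by less than $\beta^2$.

The binary expansion of $s$ partitions $\{1,\dots,s\}$ into at most $1+\log_2L$ blocks. The *type* of $\sigma$ records the marks and the lengths $|w_i|$. For each $i$ and each mark $s\le|w_i|$, it also records the letters of $w_i$ at the ends of these blocks. The logarithm of the number of types is $O(\beta^{-4}\ln^2(L/\tau))$.

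Let $\sigma$ and $\sigma'$ have the same type, with maximal heavy prefixes $w_i$ and $w'_i$. Draw words $z$ and $z'$ from them independently. The *exit* of a word is the length of its shortest prefix that is light for its own strategy, or infinity if there is none.

*Claim.* With probability at least $1-4\beta$, the words are equal, or they clash, or their first difference $t$ is a mark or one of the two exits.

If $t$ exceeds the exit of $z$, then $z$ begins with the shortest $\sigma$-light prefix of $z'$. Given $z'$, this has probability less than $\beta$. The same holds with the roles exchanged.

There remains the case in which $t$ is unmarked and smaller than both exits. Then $z$ agrees with some $w_i$ through position $t$, and $z'$ agrees with some $w'_j$ through position $t$. Suppose that $i\ne j$, and let $t^*$ be the first difference of $w_i$ and $w_j$. This is a mark, so $w_j$ and $w'_j$ have the same letter there. Hence $w_i$ and $w'_j$ differ at $t^*$, which gives $t^*\ge t$. As $t$ is unmarked, $t^*>t$. So in every case $z$ agrees with $w_j$ through position $t$.

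It follows that $t$ is the first difference $t_j$ of $w_j$ and $w'_j$. Let $s_j$ be the first mark that is at least $t_j$. If $z$ and $z'$ follow $w_j$ and $w'_j$ through position $s_j$, then they clash. Indeed, $t_j$ lies in one of the blocks partitioning $\{1,\dots,s_j\}$, and the type fixes the letter at the end of that block. By $(*)$, the probability that one of the words follows its prefix through $t_j$ but not through $s_j$ is less than $2\beta^2$. Summing over $j$ proves the claim.

Now consider the following play in a three-move tree with a signal. Each player privately draws a word from its own strategy.

1. The first player announces its exit.
2. The second player announces its exit. For each mark or finite exit $t$, it also sends a public random hash of its first $t-1$ letters, and its letters at the ends of all blocks containing $t$. These include position $t$ itself.
3. The first player looks for such a $t$ at which the hashes agree and the letters differ. If there is one, it names the payoff that results from a first difference at $t$. Otherwise it names 0.

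Hashes of $O(\ln(1/\beta))$ bits make the probability of any false agreement at most $\beta$. By the claim, the named payoff equals $u(z,z')$ with probability at least $1-5\beta$. In either seating, the expected payoff is thus simulated to within $10\beta=\epsilon/2$.

The members of an $\epsilon$-ranked list that share a type therefore give an $(\epsilon/2)$-ranked list in a $(3,b)$-tree with a signal, where

$$\ln b=O\big(\beta^{-3}(\ln^2(L/\tau)+\ln(1/\beta))\big).$$

By Theorem 4(a), the logarithm of their number is $O(\ln^2b/\epsilon)$. Adding the logarithm of the number of types gives (b). ■

## Regularized Best Response: Absolute Constants

When $\epsilon$ is small, Theorem 1 needs a small $\eta$, and the factor $1/\eta$ matters. We can remove this factor by changing the oracle and giving up a constant factor of accuracy. The new oracle approximately maximizes payoff plus a fixed concave bonus $\Psi$ over $C$.

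The algorithm and its one-step analysis are Sherman's (2017); see also Jambulapati and Tian (2023). Building a regularizer from an extremal martingale follows Srebro, Sridharan, and Tewari (2011). Our contribution is that the range of skill bounds the size of the regularizer. The argument, in which the levels of a tree rotate at different speeds, is in the spirit of Bourgain (1983).

**Algorithm 2: (Regularized Self-Play)** (Sherman 2017)

1. For $t=1,\dots,L$, let $F_t(x)=\Psi(x)+\sum_{s<t}u(x,b_s)$.
   - (a) Find $a_t\in C$ maximizing $F_t$ to within $\epsilon$.
   - (b) Find $b_t\in C$ maximizing $F_t+2u(\cdot,a_t)$ to within $\epsilon$.
2. Return the average of $b_1,\dots,b_L$.

**Theorem 6** *Let $G$ have public randomization, let $R=ROS_\epsilon(G)$ be finite, and let $L=\lfloor\log_2R\rfloor+1$. There is a concave $\Psi$ with values in $[0,46\epsilon L]$, depending only on $G$ and $\epsilon$, for which Algorithm 2 returns a $116\epsilon$-equilibrium of every restricted game.*

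**Proof:** Let $\gamma(a_0,a_1,a_2)=\frac13[u(a_1,a_0)+u(a_2,a_1)+u(a_0,a_2)]$. Set $V_0=0$ and

$$V_{l+1}(x)=\sup\ \mathbf E\Big[\gamma(a_0,a_1,a_2)+\tfrac13\textstyle\sum_dV_l(a_d)\Big]. \tag{4}$$

The supremum is over finitely supported random triples whose expected centroid is $x$. Each $V_l$ is concave, and $0\le V_l\le V_{l+1}$.

We first show that $V_L\le23\epsilon L$. Otherwise, unrolling (4) gives a finite tree of strategies of depth $L$, in which each internal node has a random triple of children. The *uniform walk* repeatedly draws a triple and moves to a uniform member of it. Each node is the mean of the leaf reached from it. If $g_t$ is the expected $\gamma$ at step $t$, then $\sum_tg_t>23\epsilon L$. By reversing triples, we may assume that every $g_t\ge0$.

Cut the real line into unit cells with a uniformly random offset. Independently for each cell and each internal node, draw a triple and a uniform phase $\theta\in[0,3)$. A real number $s$ walks down the tree using the draws of its cell. At step $t$ it moves to member $\lfloor(3/2)^ts+\theta\rfloor\bmod3$. Let $X(s)$ be the leaf it reaches.

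Compare the walks of $s+\delta$ and $s$ for $\delta>0$, and put $y_t=(3/2)^t\delta$. They share a cell with probability $(1-y_0)_+$. If they do not share a cell, or if they never part, the expected payoff is zero.

They can be together before step $t$ only if $y_{t-1}<1$, and then $y_t<3/2$. The two integer parts then differ by 0, 1, or 2. The difference is 0 with probability $(1-y_t)_+$, and the probability of 1 exceeds that of 2 by $\min\{y_t,3-2y_t\}\ge0$. The move of $s$ is uniform and independent of this difference. After parting, the walks are independent and uniform. A difference of 1 therefore contributes $\gamma$, and a difference of 2 contributes $-\gamma$. Hence

$$\mathbf E\,u(X(s+\delta),X(s))=\sum_{t=1}^Lg_t\min\{y_t,3-2y_t\}\prod_{j=0}^{t-1}(1-y_j)_+.$$

Every term is nonnegative. Since $\sum_{j<t}y_j\le2y_t$, term $t$ is at least $g_ty_t(1-2y_t)$ when $y_t\le1/2$.

Draw $\lambda\in[3^{-L}/8,\,1]$ with $\ln\lambda$ uniform, and put $X_i=X(i\lambda)$ for $i=1,\dots,2^L$. For every $i>j$ and every $t$, the range of $(3/2)^t(i-j)\lambda$ contains $[1/8,1/2]$. Therefore

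$$\mathbf E\,u(X_i,X_j)\ge\frac{\sum_tg_t}{\ln(8\cdot3^L)}\int_{1/8}^{1/2}(1-2y)\,dy\ge\frac{9\sum_tg_t}{64L\ln24}>\epsilon.$$

Definition 3 gives an $\epsilon$-ranked list of length $2^L>R$, which is a contradiction.

Now let $\Psi=\frac2L\sum_{l<L}V_l$. Summing (4) over $l<L$ shows that, for all strategies $a,b,c$,

$$3\Psi\big(\tfrac{a+b+c}3\big)\ge\Psi(a)+\Psi(b)+\Psi(c)+6\gamma(a,b,c)-138\epsilon. \tag{5}$$

The same inequality holds for $F_t$, which differs from $\Psi$ by a linear function. Let $P_t=\sup_CF_t$, and apply (5) to $a_t$, $b_t$, and any $c\in C$. The left side is at most $3P_t$. The two maximizations give

$$F_t(a_t)\ge P_t-\epsilon,\qquad F_t(b_t)+2u(b_t,a_t)\ge F_t(c)+2u(c,a_t)-\epsilon.$$

Substituting yields $2P_t\ge2F_t(c)+2u(c,b_t)-140\epsilon$. Hence $P_{t+1}\le P_t+70\epsilon$. Since $P_1\le46\epsilon L$ and $\Psi\ge0$, every $c\in C$ has $\sum_tu(c,b_t)\le116\epsilon L$. ■

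Each objective in Algorithm 2 takes values in an interval of length $50L$. The proof of Theorem 2 applies to any oracle that maximizes such objectives to within $\epsilon$, if we group the $C_j$ by the supremum of the objective. Finding an $\epsilon$-equilibrium with such an oracle therefore takes at least $\ln(R/2)/\ln(51L/\epsilon)$ calls.

## Conclusion

The range of skill was proposed as a measure of how hard a game is to solve. For the number of generalized best responses, we have shown that the proposal is right after two changes: the players must share a random signal, and one must take the logarithm. With these changes, upper and lower bounds match in every game, at fixed oracle accuracy and up to a small additive change in $\epsilon$. Without the signal, they do not.

Several questions remain. Theorems 1 and 2 differ in their dependence on $\eta$, and our lower bounds do not cover exact oracles. Most importantly, the opponent sets of Skill Bisection and the regularizer of Theorem 6 are defined by extremal problems that we do not know how to solve efficiently. Tractable substitutes would be needed to turn these bounds into running times.

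## References

Assos, A.; Attias, I.; Dagan, Y.; Daskalakis, C.; and Fishelson, M. 2023. Online learning and solving infinite games with an ERM oracle. In *Conference on Learning Theory*.

Benedek, A.; Calderón, A. P.; and Panzone, R. 1962. Convolution operators on Banach space valued functions. *Proceedings of the National Academy of Sciences* 48:356–365.

Bourgain, J. 1983. Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Arkiv för Matematik* 21:163–168.

Grafakos, L. 2014. *Classical Fourier Analysis*. Springer, third edition.

Hansen, T. D.; Miltersen, P. B.; and Sørensen, T. B. 2008. On range of skill. In *AAAI Conference on Artificial Intelligence*.

Jambulapati, A., and Tian, K. 2023. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.

Johanson, M.; Bard, N.; Burch, N.; and Bowling, M. 2012. Finding optimal abstract strategies in extensive-form games. In *AAAI Conference on Artificial Intelligence*.

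Kwapień, S., and Pełczyński, A. 1970. The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34:43–68.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2:285–318.

McMahan, H. B.; Gordon, G.; and Blum, A. 2003. Planning in the presence of cost functions controlled by an adversary. In *International Conference on Machine Learning*.

Miltersen, P. B.; Nisan, N.; Safra, S.; and Wigderson, A. 1998. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences* 57:37–49.

Sen, P., and Venkatesh, S. 2008. Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences* 74:364–385.

Sherman, J. 2017. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *Symposium on Theory of Computing*.

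Srebro, N.; Sridharan, K.; and Tewari, A. 2011. On the universality of online mirror descent. In *Advances in Neural Information Processing Systems*.

Zinkevich, M.; Bowling, M.; and Burch, N. 2007. A new algorithm for generating strong strategies in massive zero-sum games. In *AAAI Conference on Artificial Intelligence*.
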